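\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}\newtheorem{example}{Example}\newtheorem{remark}{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}\newcommand{\E}{\mathbb{E}}\newcommand{\cM}{\mathcal{M}}\newcommand{\Reg}{\mathrm{Reg}}
\title{From Approximate Universal Prediction to No-Regret Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A predictor trained by log loss approximates a Bayesian mixture, but it exposes neither the component environments nor the posterior that standard universal agents use to explore. We determine what an agent can guarantee, task by task, from the approximate predictions alone. Suppose that the predictor has trajectory KL error $\eta$ and that the true history-dependent environment has prior mass $w$ and bias span $D$. We give a deterministic agent whose regret over $T$ rounds is, with probability $1-\delta$, of order
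\[
\min\Bigl\{T,\ \sqrt{DT\,2^{\eta/(w\delta)}/(w\delta)}\Bigr\},
\]
and we prove a matching lower bound, including the constant in the exponent. Accuracy is needed under one test policy only, and it need not be small. If the error is bounded over policies and horizons, one untuned agent has regret $O(\sqrt T\log^2T)$ almost surely in every finite-span environment of the mixture. The same agent inherits the learning rates of specialized algorithms on families of tasks. For a universal prior, our bound is exponential in the complexity of the environment when prediction is exact and doubly exponential otherwise. We show that the second exponential is unavoidable, for every $\eta>0$ and every total computable agent, even one that knows the prior and may query the predictor at arbitrary histories.
\end{abstract}

\section{Introduction}
Universal reinforcement learning has agents that learn to act well in any recoverable environment from a countable class. They sample an environment from the posterior, test the members of the class in turn, or seek information about which member is true \citep{ryabko2008,leike2016,cohen2019}. A sequence model trained to imitate the Bayesian mixture \citep{graumoya2024} offers none of these operations directly. It returns probabilities for the next percept, and those probabilities are only approximately right. The obvious way to use it is to maximize predicted return, which can have linear regret even when prediction is exact \citep{leikehutter2015}. This paper asks whether an approximate predictor is nevertheless enough for learning to act, and what the approximation costs.

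\paragraph{From prediction error to regret.}
\citet{liteng2026} show that KL error $\eta$ relative to a mixture leads to cumulative prediction error $O(\log(1/w_\mu)+\eta/w_\mu)$ in an environment of prior mass $w_\mu$, and that this order is attained. \citet{suwandi2026} extends both statements to interaction, where a coverage coefficient multiplies $\eta$. His planning bounds concern value averaged over the prior. His Example~5 shows that they give no guarantee in an individual task, and his Section~7 proposes an asymptotic control theorem as a direction for further work.

We prove such a theorem and find its optimal rate. The governing quantity is
\begin{equation}
N_\eta(q)=\frac{2^{\eta/q}}{q},\label{eq:N}
\end{equation}
evaluated at $q=w_\mu\delta$, where $\delta$ is the permitted failure probability. Its logarithm, $\log_2(1/q)+\eta/q$, has the form of the prediction bound. Acting with an approximate predictor turns out to be as hard as a bandit problem with $N_\eta(w_\mu\delta)$ arms, and no harder.

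\paragraph{Contributions.}
The environments below may depend on the whole history, and interaction is never reset.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{An agent that needs only predictions} (Section~\ref{sec:agent}). The agent stakes part of a regret budget on keeping up with a target reward rate, and accepts a stake when the predictor gives sufficient odds. On every trajectory it meets its targets up to the budget. If it lowers its target when it should not, a statistical test refutes the predictor (Proposition~\ref{prop:stake}).
\item \emph{Task-wise regret bounds} (Section~\ref{sec:upper}). In an environment of span $D$, the regret is $O(\sqrt{DTN_\eta(w_\mu\delta)})$, whatever the sizes of the alphabets. Any uniformly bounded error gives almost-sure regret $O(\sqrt T\log^2T)$ without tuning (Corollary~\ref{cor:single}). The excess log loss under one behavior policy certifies all tasks at once (Corollary~\ref{cor:behavior}). For a family with a good learning algorithm, the mass of the family replaces the mass of the task, although the agent is not given the algorithm (Theorem~\ref{thm:upper}).
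\item \emph{Sharpness} (Section~\ref{sec:lower}). The rate is minimax optimal jointly in $T$, $D$, $w_\mu$, $\delta$, and $\eta$ (Theorem~\ref{thm:minimax}). Inside one fixed universal mixture, environments of complexity $k$ and span $2^k$ are learned in $2^{O(k)}$ rounds from exact predictions. With any fixed positive error, every total computable agent can be kept from all reward for $2^{2^k/k^2}$ rounds (Theorem~\ref{thm:universal}).
\end{enumerate}

\subsection{Related work}
\paragraph{Universal agents.}
\citet{ryabko2008} attain the optimal average reward in countable classes of value-stable environments by checking each candidate against the reward it promises. \citet{sunehag2015} analyze optimistic agents, \citet{leike2016} prove sublinear regret for Thompson sampling under recoverability, and \citet{cohen2019} obtain almost-sure asymptotic optimality through information gain. These agents operate on an explicit class. The agent of \citet{kimlee2026} predicts its own returns, explores uniformly at random, and is asymptotically $\varepsilon$-optimal. \citet{ebtekar2026} delegate exploration to mentors and obtain regret $T^{2/3+\varepsilon}$ against the best of them. Both use exact Bayesian mixtures.

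\paragraph{Exploration with approximate models.}
\citet{simchowitz2021} bound the sensitivity of Thompson sampling to a misspecified prior. Closest in aim is the work of \citet{cai2024}, who implement Thompson sampling by generating a table of missing outcomes from a sequence model. They control Bayesian bandit regret by the model's excess loss and need no coverage coefficient. Their guarantee averages over tasks, and their outcome table is not altered by the actions taken. Our bounds hold for each task, allow actions to change the future, and keep the square-root rate at a fixed positive error.

\paragraph{Borrowed ideas.}
Following an optimistic promise until the rewards fall behind it appears in \citet{ryabko2008} and \citet{azar2013}. The latter obtain square-root regret against a given finite set of policies. \citet{oesterheld2023} give each hypothesis a budget with which to back its promises, whereas our agent has one budget and no hypotheses. Choosing a high target of small predicted probability resembles Bayes-UCB \citep{kaufmann2012}, and the tradeoff in our tuning parameter parallels the Pareto frontier of \citet{lattimore2015}. Lemma~\ref{lem:measure} combines the variational formula for KL with the calibration of p-values into e-values \citep{vovkwang2021}. The lower bounds use the bandit construction of \citet{auer2002} and the standard device of giving a prefix of a halting probability as advice \citep{livitanyi2008}.

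\section{Causal setup}\label{sec:setup}
We adopt the notation of \citet{suwandi2026}. In round $t$ the agent takes an action $a_t$ from a finite set $\mathcal A$ and receives a percept $e_t$ from a finite set $\mathcal E$. The percept carries a reward $r_t=r(e_t)\in[0,1]$. A causal model $M$ specifies a distribution $M(\cdot\mid h,a)$ for every history and action. We write $P_M^\pi$ for the law of the trajectory under a policy $\pi$, and $P_{M,h}^\pi$ for the law of the continuation from $h$. Divergences are in bits, and $[x]_+=\max\{x,0\}$.

The reference model $\xi$ is a causal mixture, so that $P_\xi^\pi=\sum_{\mu\in\cM}w_\mu P_\mu^\pi$ for every policy. The agent is given a causal model $\rho$, called the predictor. We call $\rho$ \emph{$\eta$-accurate for $\pi$ at horizon $H$} if the laws of the first $H$ rounds satisfy
\begin{equation}
\KL(P_\xi^\pi\Vert P_\rho^\pi)\le\eta.\label{eq:accuracy}
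\end{equation}
It is \emph{uniformly $\eta$-accurate} if this holds for all policies and horizons.

Sublinear regret requires that mistakes can be recovered from. An environment $\mu$ has \emph{gain} $g_\mu$ and \emph{span at most} $D\ge1$ if some function $\varphi$ from histories to $[0,D]$ satisfies
\begin{equation}
g_\mu+\varphi(h)=\max_a\sum_e\mu(e\mid h,a)\bigl[r(e)+\varphi(hae)\bigr]\label{eq:bellman}
\end{equation}
at every history that is possible under $\mu$. Examples are communicating Markov decision processes of diameter $D$ and independent repetitions of any task lasting $D$ rounds. Iterating \eqref{eq:bellman} shows that the best expected reward over $T$ rounds is within $D$ of $g_\mu T$. We define
\[
\Reg_T=g_\mu T-\sum_{t=1}^Tr_t.
\]
Nothing is assumed about the other components of $\xi$.

It is convenient to treat single tasks and families together. A \emph{family} is a distribution $\Phi$ over environments with measurable benchmark rates $g_\mu\in[0,1]$. It has \emph{weight} $w>0$ if
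\begin{equation}
P_\xi^\pi\ge w\,\E_{\mu\sim\Phi}P_\mu^\pi\qquad\text{for every policy }\pi.\label{eq:weight}
\end{equation}
It has \emph{learning cost} $S\ge1$ through round $H$ if each history $h=h_{<t}$ with $t\le H$ admits a policy $\pi_h$, common to the family, such that
\begin{equation}
\E_{P_{\mu,h}^{\pi_h}}\ \max_{t-1\le u\le H}\ \sum_{s=t}^u(g_\mu-\epsilon-r_s)\le\frac S\epsilon
\qquad\text{for all }\epsilon\in(0,1]\label{eq:cost}
\end{equation}
and every member $\mu$ under which $h$ is possible. Empty sums are zero. The policies $\pi_h$ appear only in the analysis.

\begin{lemma}[Span and learning cost]\label{lem:span}
If $\mu\in\cM$ has span at most $D$, then the family $\{\mu\}$ has weight $w_\mu$ and learning cost $4D$ through every round.
\end{lemma}
\begin{proof}
The weight follows from the mixture identity. Let $\pi_h$ always take a maximizer in \eqref{eq:bellman}. We may assume $g_\mu>\epsilon$, since otherwise the left side of \eqref{eq:cost} vanishes. Put $z_s=g_\mu-\epsilon-r_s\in[-1,1]$ and $\theta=\epsilon/(2D)$. Write $\varphi_s$ for the value of $\varphi$ after round $s$, so that $1-\theta\varphi_s\in[1/2,1]$. From $e^{\theta z_s}\le1+\theta z_s+\theta^2$ we get
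\[
e^{\theta z_s}(1-\theta\varphi_s)\le1+\theta(z_s-\varphi_s)+2D\theta^2.
\]
By \eqref{eq:bellman}, the conditional mean of $z_s-\varphi_s$ is $-\epsilon-\varphi_{s-1}$. The right side therefore has conditional mean $1-\theta\varphi_{s-1}$. Thus $(1-\theta\varphi_u)\exp(\theta\sum_{s=t}^uz_s)$ is a nonnegative supermartingale starting at most at one. By Ville's inequality, the maximum in \eqref{eq:cost} exceeds $x$ with probability at most $2e^{-\theta x}$. Its mean is at most $2/\theta=4D/\epsilon$.
\end{proof}

\subsection{Interpreting the accuracy assumption}\label{sec:coverage}
Training controls \eqref{eq:accuracy} under a behavior policy $\beta$, where the divergence equals the excess population log loss. Let $\kappa_\pi$ be the largest ratio between the probabilities of a history-action pair under $P_\xi^\pi$ and under $P_\xi^\beta$. Proposition~1 of \citet{suwandi2026} states that, for finite $\kappa_\pi$,
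\begin{equation}
\KL(P_\xi^\pi\Vert P_\rho^\pi)\le\kappa_\pi\KL(P_\xi^\beta\Vert P_\rho^\beta).\label{eq:transfer}
\end{equation}
If $\beta$ draws a policy at the start, independently of the task, and draws $\pi$ with probability $p$, then $P_\xi^\beta\ge pP_\xi^\pi$ and $\kappa_\pi\le1/p$. Our $\eta$ thus corresponds to the product of coverage and training error. Corollary~\ref{cor:behavior} constructs a behavior policy for which the coverage we need does not grow with the horizon.

\section{An agent that stakes its regret}\label{sec:agent}
We first recall, in a small version of the dogmatic prior of \citet{leikehutter2015}, why predicted return is the wrong objective.

\begin{example}[Exact prediction with linear regret]\label{ex:dogma}
In $\mu$, action $0$ pays $1/2$ and action $1$ pays $1$. In $\nu$, action $0$ pays $1/2$ until action $1$ is first taken, and from that round on all rewards are zero. Let $w_\mu=1/3$, $w_\nu=2/3$, and $\rho=\xi$. With $n$ rounds left, trying action $1$ is worth at most $n/3$, while never trying it is worth $n/2$. The planner never tries it and has regret $T/2$ in $\mu$.
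\end{example}

The \emph{staking agent} has one parameter $\lambda\ge1$. Epoch $j\ge0$ consists of rounds $2^j,\dots,2^{j+1}-1$. Let $c_j$ be the average reward in epoch $j-1$, with $c_0=0$. The targets available in epoch $j$ are
\[
G_j=[0,1]\cap\Bigl(\{0,c_j\}\cup\bigl\{c_j\pm2^{-j}(5/4)^i:i=0,1,\dots\bigr\}\Bigr),
\qquad |G_j|\le7j+4.
\]
At the start of the epoch, the agent sets its bankroll $W$ to $\Lambda_j=\lceil\lambda2^{j/2}\rceil$ and selects a plan.

A \emph{plan} at a history $h=h_{<t}$ consists of a target $\gamma\in G_j$, an integer stake $1\le B\le W$, and a deterministic policy $\pi$ for the rest of the epoch. Define
\[
X_t(\gamma)=1+\Bigl\lceil\max_{t-1\le u<2^{j+1}}\sum_{s=t}^u(\gamma-r_s)\Bigr\rceil.
\]
The plan \emph{holds} if $X_t(\gamma)\le B$. Let $p$ be the probability of this event under $P_{\rho,h}^\pi$. The plan is \emph{affordable} if $p\ge B/W$, and \emph{cheap} if $p\ge2B/W$. Until the epoch ends, the agent alternates between two steps.
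\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Adopt an affordable plan whose target is at least that of every cheap plan. If no plan is cheap, the agent may instead adopt target $0$ and repeat a fixed action for the rest of the epoch.
\item Follow the plan's policy until $\sum_{s=t}^u(\gamma-r_s)>B-1$. At that point the plan has failed. Replace $W$ by $W-B$ and plan again.
\end{enumerate}
Any deterministic selection rule satisfying step~1 is allowed. The factor two removes the need for exact arithmetic. For instance, one may estimate each $p$ to within $1/(2W)$ and take a plan of highest target among those with estimate at least $3B/(2W)$.

\begin{proposition}[Kept targets and refuted refusals]\label{prop:stake}
Fix a history $h$ at the start of epoch $j$ and a target $\gamma\in G_j$. Let $\sigma$ be the first round of the epoch at which the agent adopts a target below $\gamma$, with $\sigma=\infty$ if there is none. For every predictor $\rho$, the following hold.
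\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item If $\sigma=\infty$, then $\sum_{s=2^j}^u(\gamma-r_s)\le\Lambda_j$ for every round $u$ of the epoch.
\item If $\pi$ agrees with the agent before round $\sigma$, then for every $b\ge0$,
\begin{equation}
P_{\rho,h}^\pi\bigl(\sigma<\infty,\ X_\sigma(\gamma)\le b\bigr)\le\frac{2b}{\Lambda_j}.\label{eq:pvalue}
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) is immediate for $\gamma=0$. Otherwise every round is played under a plan with target at least $\gamma$. The shortfall of a plan is at most $B-1$ before it fails and grows by at most one per round, so it never exceeds $B$. The stakes of the failed plans and the current plan sum to at most $\Lambda_j$.

For (ii), we may take $b$ to be a positive integer. Consider a planning round $t\le\sigma$ with bankroll $W\ge1$. We show by backward induction on $t$ that the conditional probability of the event is at most $2b/W$.

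Suppose that $t=\sigma$. If $b>W$, the bound is trivial. If $b\le W$, no plan with target $\gamma$ and stake $b$ is cheap, so every deterministic continuation has $X_t(\gamma)\le b$ with probability below $2b/W$. The same is then true of randomized continuations.

Suppose that $t<\sigma$. If $\gamma=0$, the event is empty. Otherwise the agent adopts an affordable plan with some stake $B$, and the event requires this plan to fail before the last round of the epoch. Failure has probability at most $1-B/W$. This is zero if $B=W$. If $B<W$, the induction hypothesis gives the bound
\[
\Bigl(1-\frac BW\Bigr)\frac{2b}{W-B}=\frac{2b}W.
\]
At the start of the epoch $W=\Lambda_j$, which proves \eqref{eq:pvalue}.
\end{proof}

Part (ii) describes a test. Let any other policy take over when the agent abandons $\gamma$. Then $2X_\sigma(\gamma)/\Lambda_j$ is a p-value for the hypothesis that $\rho$ generates the percepts. If the other policy keeps up with $\gamma$, this p-value is small. The next lemma turns part (i) into a regret bound.

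\begin{lemma}[Accounting across epochs]\label{lem:account}
Let $g\in[0,1]$, $\ell=\lfloor\log_2T\rfloor$, and $\epsilon_0,\dots,\epsilon_\ell>0$. Let $\gamma_j$ be the largest element of $G_j$ not exceeding $[g-\epsilon_j]_+$. If the agent adopts no target below $\gamma_j$ in any epoch $j\le\ell$, then
\begin{equation}
gT-\sum_{t=1}^Tr_t\le2\sum_{j=0}^\ell u_j,\qquad u_j=\Lambda_j+1+\tfrac54\,2^j\epsilon_j.\label{eq:account}
\end{equation}
\end{lemma}
\begin{proof}
Successive distances of the grid from $c_j$ have ratio $5/4$. Rounding $x\in[0,1]$ down to $G_j$ therefore loses at most $\frac14|x-c_j|+2^{-j}$, and
\[
0\le g-\gamma_j\le\tfrac54\epsilon_j+\tfrac14|g-c_j|+2^{-j}.
\]
Let $R_j$ be the sum of $g-r_t$ over the rounds $t\le T$ of epoch $j$. For $1\le j\le\ell$ we have $2^j|g-c_j|=2|R_{j-1}|$, so Proposition~\ref{prop:stake}(i) gives
\[
[R_j]_+\le\Lambda_j+2^j(g-\gamma_j)\le\tfrac12|R_{j-1}|+u_j.
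\]
Also $[R_0]_+\le1\le u_0$. Summing these inequalities and using $R_j=2[R_j]_+-|R_j|$ proves the claim.
\end{proof}

\section{From prediction to regret}\label{sec:upper}
An accurate predictor cannot be strongly refuted on a large part of the mixture. For a nonnegative measure $m$, write $|m|$ for its total mass.

\begin{lemma}[Mass of a refutation]\label{lem:measure}
Let $P,Q$ be distributions on a finite set with $\KL(P\Vert Q)\le\eta$. Let $Y\in[0,\infty]$ satisfy $Q(Y\le z)\le z$ for all $z\ge0$. Fix $q\in(0,1]$ and put $y=1/(8N_\eta(q))$. If $0\le m\le P$ and $\int Y\,dm\le y|m|$, then $|m|<q$.
\end{lemma}
\begin{proof}
Otherwise, scale $m$ down so that $|m|=q$. Let $f=1+(q/y)e^{-Y/y}$. Since
\[
\E_Qe^{-Y/y}=\int_0^\infty\frac{e^{-z/y}}y\,Q(Y\le z)\,dz\le y,
\]
we have $\ln\E_Qf\le q$. Since $\ln f\ge0$ and $m\le P$,
\[
\E_P\ln f\ge\int\Bigl(\ln\frac qy-\frac Yy\Bigr)dm\ge q\ln\frac qy-q.
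\]
The variational inequality $(\ln2)\KL(P\Vert Q)\ge\E_P\ln f-\ln\E_Qf$ now gives
\[
(\ln2)\eta\ge q\ln\frac qy-2q=(\ln2)\eta+q(\ln8-2).
\]
This contradicts $\ln8>2$.
\end{proof}

A \emph{test policy} for a family follows the staking agent up to a stopping time and then follows the policy $\pi_h$ of \eqref{eq:cost}, where $h$ is the history at that time.

\begin{theorem}[Regret from an approximate predictor]\label{thm:upper}
Fix a predictor $\rho$ and parameters $\lambda\ge1$, $T\ge1$, $\eta\ge0$, and $\delta\in(0,1)$. Put $\ell=\lfloor\log_2T\rfloor$ and $H=2^{\ell+1}-1$. Let $\Phi$ have weight $w$ and learning cost $S$ through round $H$. Set $J=1$ if all members have the same rate, and $J=(\ell+1)(7\ell+4)$ otherwise. There are at most $J$ test policies such that, if $\rho$ is $\eta$-accurate for them at horizon $H$, the staking agent satisfies
\begin{equation}
\Reg_T\le C\sqrt T\left(\lambda+\frac S\lambda\,N_\eta\!\Bigl(\frac{w\delta}J\Bigr)\right)\label{eq:upper}
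\end{equation}
with probability at least $1-\delta$ over $\mu\sim\Phi$ and the trajectory. The constant $C$ is absolute.
\end{theorem}
\begin{proof}
Write $q=w\delta/J$, $N=N_\eta(q)$, and $y=1/(8N)$. In Steps 1--3, all members have the same rate $g$.

\emph{Step 1. The test.} Take positive numbers $\alpha_0,\dots,\alpha_\ell$ with sum at most one, and set
\begin{equation}
\epsilon_j=\frac{48SN}{\alpha_j\Lambda_j}.\label{eq:eps}
\end{equation}
Define $\gamma_j$ as in Lemma~\ref{lem:account}. It is known at the start of epoch $j$. Let $\sigma$ be the first round, in any epoch $j\le\ell$, at which the agent adopts a target below $\gamma_j$. The event $\sigma=t$ is determined by $h_{<t}$. Let $\pi$ be the test policy that switches at $\sigma$. Define
\[
Y=\frac{2X_\sigma(\gamma_j)}{\alpha_j\Lambda_j}\quad\text{if $\sigma$ lies in epoch $j$},
\qquad Y=\infty\quad\text{if }\sigma=\infty.
\]
Conditioning on the start of each epoch and applying \eqref{eq:pvalue} gives $P_\rho^\pi(Y\le z)\le\sum_j\alpha_jz\le z$.

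\emph{Step 2. Refusals are rare.} If $\sigma$ lies in epoch $j$, then $\gamma_j>0$, so $\epsilon_j<1$ and $\gamma_j\le g-\epsilon_j$. Given $\mu$ and $h_{<\sigma}$, inequality \eqref{eq:cost} bounds the mean of $X_\sigma(\gamma_j)$ by $2+S/\epsilon_j\le3S/\epsilon_j$. By \eqref{eq:eps}, the conditional mean of $Y$ is at most $y$. The measure
\[
m(\cdot)=w\,\E_{\mu\sim\Phi}P_\mu^\pi(\,\cdot\cap\{\sigma<\infty\})
\]
therefore satisfies $\int Y\,dm\le y|m|$, and $m\le P_\xi^\pi$ by \eqref{eq:weight}. Lemma~\ref{lem:measure} shows that $\sigma<\infty$ has probability below $q/w=\delta$. This probability is the same under the agent as under $\pi$, because they agree before $\sigma$.

\emph{Step 3. Summation.} On the event $\sigma=\infty$, Lemma~\ref{lem:account} applies. Choose $\alpha_j=2^{(j-\ell)/4}/7$, whose sum is below one. Then
\[
\sum_{j\le\ell}(\Lambda_j+1)=O(\lambda\sqrt T),\qquad
\sum_{j\le\ell}2^j\epsilon_j\le\frac{336SN}\lambda\sum_{j\le\ell}2^{(j+\ell)/4}=O\Bigl(\frac{SN\sqrt T}\lambda\Bigr),
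\]
which gives \eqref{eq:upper}.

\emph{Step 4. Unequal rates.} The switching time cannot depend on the hidden task, so we use one test for each epoch and grid position. Set $\epsilon_j=48SN/\Lambda_j$. For $j\le\ell$ and $1\le i\le7j+4$, let $\gamma_{j,i}$ be the $i$th smallest element of $G_j$, or zero if there is none. Let $\sigma_{j,i}$ be the first round of epoch $j$ at which the agent adopts a lower target, and let the corresponding test policy switch there.

Take $Y=2X_{\sigma_{j,i}}(\gamma_{j,i})/\Lambda_j$, with $Y=\infty$ if there is no switch. By \eqref{eq:pvalue}, it satisfies the condition of Lemma~\ref{lem:measure}. In the definition of $m$, replace $\{\sigma<\infty\}$ by
\[
E_{j,i}=\{\sigma_{j,i}<\infty,\ \gamma_{j,i}\le g_\mu-\epsilon_j\}.
\]
This event is determined by $\mu$ and the history before the switch, and on it the conditional mean of $Y$ is again at most $y$. Hence $E_{j,i}$ has probability below $\delta/J$. There are at most $J$ such events. Outside their union, Lemma~\ref{lem:account} applies with $g=g_\mu$, and the sums are bounded as in Step~3.
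\end{proof}

\subsection{Individual tasks}
\begin{corollary}[Task-wise control]\label{cor:single}
Let $\mu\in\cM$ have span at most $D$, fix $\eta\ge0$ and $\delta\in(0,1)$, and write $N=N_\eta(w_\mu\delta)$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item Take $\lambda=\sqrt{DN}$. For each $T$ there is one test policy such that $\eta$-accuracy for it at horizon $2T$ gives $\Reg_T=O(\min\{T,\sqrt{DTN}\})$ with probability at least $1-\delta$.
\item For each $\lambda\ge1$ there is one test policy such that $\eta$-accuracy for it at all horizons gives, with probability at least $1-\delta$,
\begin{equation}
\Reg_T\le C'\sqrt T\Bigl(\lambda+\frac{DN}\lambda\log_2^2(2T)\Bigr)\qquad\text{for all }T,\label{eq:anytime}
\end{equation}
where $C'$ is absolute.
\item If $\rho$ is uniformly $\eta$-accurate for some finite $\eta$, then the agent with $\lambda=1$ has $\Reg_T=O(\sqrt T\log^2T)$ almost surely, with a random constant.
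\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) combines Theorem~\ref{thm:upper}, Lemma~\ref{lem:span}, and $\Reg_T\le T$. For (ii), use $\alpha_j=1/((j+1)(j+2))$ in Steps 1 and 2. These weights do not depend on $T$, so a single test policy serves every horizon. The probability of a switch by epoch $\ell$ is below $\delta$ for every $\ell$. With probability at least $1-\delta$ there is no switch at all, and Lemma~\ref{lem:account} gives \eqref{eq:anytime}. The agent with $\lambda=1$ does not depend on $\delta$, so letting $\delta$ tend to zero proves (iii).
\end{proof}

The only property of $\xi$ used so far is the domination \eqref{eq:weight}. In particular, one may take $\rho=\xi$ to be the semimeasure of AIXI, with its missing mass sent to an absorbing percept of reward zero. Part (iii) then holds in every computable environment of finite span, for every choice of universal machine.

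The test policies can also be pooled into one data distribution.

\begin{corollary}[One behavior policy certifies every task]\label{cor:behavior}
Fix $\rho$, $\lambda$, $\delta$, and $\eta_0\ge0$. There is a behavior policy $\beta$, common to all tasks, with the following property. If $\KL(P_\xi^\beta\Vert P_\rho^\beta)\le\eta_0$ at all horizons, then in every $\mu\in\cM$ of finite span $D$, inequality \eqref{eq:anytime} holds with probability at least $1-\delta$ and with
\[
N=\frac{2^{\eta_0/(w_\mu^2\delta)}}{w_\mu\delta}.
\]
\end{corollary}
\begin{proof}
For $\nu$ of finite span, let $\pi_\nu$ be the test policy of Corollary~\ref{cor:single}(ii) with $\eta=\eta_0/w_\nu$. For other $\nu$, let it be arbitrary. Let $\beta$ draw $\nu$ from the prior, independently of the actual task, and follow $\pi_\nu$. Then $\kappa_{\pi_\mu}\le1/w_\mu$ at every horizon, and \eqref{eq:transfer} supplies the required accuracy.
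\end{proof}

\subsection{Structured families}
A bound in terms of $1/w_\mu$ is weak for a task with many parameters. Theorem~\ref{thm:upper} avoids this cost when the parameters can be learned.

\begin{example}[Markov decision processes]\label{ex:mdp}
Let $\Phi$ be any distribution over communicating decision processes with $n$ observed states, a common initial state, and diameter at most $D$. By \citet[Theorem~2]{jaksch2010}, UCRL2 with confidence parameter $\delta'$ has regret at most $34Dn\sqrt{|\mathcal A|u\ln(u/\delta')}$ after $u>1$ rounds, from any state, with probability at least $1-\delta'$. Let $\pi_h$ start UCRL2 afresh with $\delta'=H^{-2}$, where $H\ge2$. Except with probability $1/H$, its regret is at most $\sqrt{S'u}$ for all $u\le H$, where $S'=O(D^2n^2|\mathcal A|\log H)$. Since $\sqrt{S'u}-\epsilon u\le S'/(4\epsilon)$, the family has learning cost $O(S')$.

If $\eta\le w\delta/J$, the tuned staking agent therefore has regret $Dn\sqrt{|\mathcal A|T/(w\delta)}$, up to constant and logarithmic factors, with probability at least $1-\delta$. Here $w$ is the weight of the whole family. Its members may have exponentially small prior mass, and the agent is not told that they are Markov.
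\end{example}

\section{Sharpness}\label{sec:lower}
\subsection{The minimax rate}
The next theorem matches Corollary~\ref{cor:single}(i), up to a constant factor in the regret and an arbitrarily small relative change in the failure probability. It allows the agent to know every parameter and a complete description of $\rho$.

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
For every $s\in(0,1)$ there is $c>0$ with the following property. Let $w\in(0,1/2]$, $\delta\in(0,1)$, and $\eta\ge0$, and let the integer $D$ divide $T$. Suppose $w\delta\le c$ and $D/T\le c$. There are finite alphabets and a predictor $\rho$ such that, for every policy $\pi$, some finite mixture $\xi$ satisfies both conditions below.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item The predictor $\rho$ is uniformly $\eta$-accurate for $\xi$.
\item Some component $\mu$ has mass at least $w$ and span at most $D$, and
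\[
P_\mu^\pi\Bigl(\Reg_T\ge c\min\bigl\{T,\sqrt{DTN_\eta(w\delta)}\bigr\}\Bigr)\ge(1-s)\delta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $q=w\delta$, $N=N_\eta(q)$, $n=\lfloor N/2\rfloor$, and $L=T/D$. For small $c$, both $L$ and $n\ge N/4$ are large. Let $\Delta=\frac14\min\{1,s\sqrt{n/L}\}$ and $g=\frac12+\Delta$.

\emph{Step 1. Environments.} There are $n$ actions, and each percept consists of a flag and a reward bit. Time is divided into blocks of $D$ rounds. The first action of a block selects a coin. It is tossed once, and its outcome is the reward in every round of the block. In $\nu_i$, for $1\le i\le n$, the flag is $1$, coin $i$ has mean $g$, and the other coins are fair. In $\nu_*$ the flag is $0$ and every coin has mean $g$.

Let $\mu_i$ be the causal mixture $\delta\nu_i+(1-\delta)\nu_*$. It has gain $g$. Indeed, \eqref{eq:bellman} holds with $\varphi=Dg+d(x-g)\in[0,D]$ when $d$ rounds remain in a block with outcome $x$, and with $\varphi=Dg$ between blocks.

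\emph{Step 2. Accuracy.} Put $b=1-w+q\ge1/2$, and let $\rho$ be the causal mixture with mass $1-b$ on $\nu_*$ and $b/n$ on each $\nu_j$. For a given $i$, let $p$ be the probability vector with $p_i=\max\{q/b,1/n\}$ and all other entries equal. Define
\[
\xi_i=(1-b)\nu_*+b\sum_jp_j\nu_j.
\]
Since $1-b=w(1-\delta)$ and $bp_i\ge w\delta$, this can be rewritten as a mixture with mass $w$ on $\mu_i$. Since $p_j\le1/n$ for $j\ne i$, data processing gives, for every policy $\pi'$ and horizon,
\[
\KL(P_{\xi_i}^{\pi'}\Vert P_\rho^{\pi'})\le bp_i\log_2(np_i)\le q\log_2(Nq)=\eta.
\]
The second inequality is trivial if $p_i=1/n$ and otherwise follows from $n/b\le N$.

\emph{Step 3. Regret.} Let $\nu_0$ have flag $1$ and only fair coins. Under $P_{\nu_0}^\pi$, some coin $i$ is selected in at most $L/n$ of the $L$ blocks on average. Each selection contributes $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$ nats to the divergence from $P_{\nu_0}^\pi$ to $P_{\nu_i}^\pi$. By Pinsker's inequality, their total variation distance is at most $\Delta\sqrt{2L/n}<s/2$.

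Regret below $\Delta T/2$ requires more than $(1+\Delta)L/2$ successful tosses. By Hoeffding's inequality, this has $\nu_0$-probability at most
\[
e^{-\Delta^2L/2}=e^{-\min\{L,s^2n\}/32}\le s/2
\]
when $c$ is small. With probability at least $1-s$ under $\nu_i$, and hence at least $(1-s)\delta$ under $\mu_i$, the regret is at least $\Delta T/2\ge\frac s{16}\min\{T,\sqrt{DTN}\}$. Take $\xi=\xi_i$.
\end{proof}

\begin{remark}[Coverage enters the exponent]
Add an action whose coin is fair in every $\nu_j$ and has mean $g$ in $\nu_*$. The policy that always takes it has the same law under $\xi_i$ and $\rho$. Let $\beta$ follow any given policy with probability $1/\kappa$ and this uninformative policy otherwise. The given policy has coverage at most $\kappa$, and convexity bounds the training error by $\eta_0=\eta/\kappa$. Thus the factor $2^{\kappa\eta_0/(w\delta)}$ obtained from \eqref{eq:transfer} is attained.
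\end{remark}

\subsection{A double exponential inside one universal mixture}\label{sec:universal}
In Theorem~\ref{thm:minimax}, the agent does not know which mixture its predictor approximates. One might hope to do better for a fixed universal mixture. The agent could then simulate the reference machine itself, or extract information from predictions at specially constructed histories. We show that no such method removes the double exponential.

Let $\mathcal A=\mathcal E=\{0,1\}$, with reward equal to the percept. As in \citet[Section~3.2]{suwandi2026}, fix an optimal universal machine $U$ with prefix-free programs, a random tape, and a causal action interface. Let $\cM_U$ consist of the environments sampled by programs that almost surely answer every action. Write $K(\nu)$ for the length of a shortest program for $\nu$. The mixture $\xi_U$ has weights $w_\nu=2^{-K(\nu)}/Z_U$, where $0<Z_U\le1$ is the normalizing constant.

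An \emph{oracle agent} is a probabilistic Turing machine that may query $\lfloor2^i\rho(1\mid h,a)\rfloor$ for any history $h$, action $a$, and precision $i$. It is \emph{total} if it outputs an action in every round, for all coin flips, all percepts, and all answers in the range $\{0,\dots,2^i\}$. No other limit is placed on its computation. The finite-precision staking agent with $\lambda=1$ is total.

\begin{theorem}[Doubly exponential cost of approximation]\label{thm:universal}
Fix a total oracle agent and $\eta>0$. For every sufficiently large $k$, there are a predictor $\rho$ that is uniformly $\eta$-accurate for $\xi_U$ and a deterministic environment $\mu\in\cM_U$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $K(\mu)\le k$, and $\mu$ has gain $1$ and span at most $2^k$;
\item with probability at least $3/4$, the agent using $\rho$ receives no reward from $\mu$ in the first $2^{2^k/k^2}$ rounds.
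\end{enumerate}
\end{theorem}

For comparison, Theorem~\ref{thm:upper} with $\lambda=1$ and $\delta=1/4$ shows that the staking agent collects reward at least $T/2$, with probability at least $3/4$, in every environment satisfying (i) once $T\ge2^{O(k+\eta2^k)}$. This time is singly exponential at $\eta=0$.

The environment in the proof is a combination lock. The difficulty is that its combination must have a short description. Other simple environments can then spell it out, and an accurate predictor cannot ignore them. We handle all such leaks together by a selection argument.

\begin{proof}
Set
\[
m=\lceil2^k/k^2\rceil,\qquad T=m2^{m-2},\qquad l=k-\lceil\tfrac32\log_2k\rceil.
\]
For large $k$ we have $T\ge2^{2^k/k^2}$, and $m2^{-l}\to0$ as $k\to\infty$.

\emph{Step 1. Locks.} Divide time into blocks of $m$ rounds. For $x\in\{0,1\}^m$, let $\mu_x$ emit $0$ until the end of the first block whose actions spell $x$, and $1$ ever after. Let $\varphi(h)$ be $2m$ minus the least possible number of remaining rounds with reward zero. Then \eqref{eq:bellman} holds with gain $1$ and span at most $2m\le2^k$.

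\emph{Step 2. Reduction to tables.} The computation tree of the agent through $T$ rounds branches finitely and has no infinite path. By K\"onig's lemma it is finite, so it can be computed from $k$. Compute $n\ge T$ greater than the length of every history queried in this tree.

A \emph{table} assigns a percept to each nonempty action string of length at most $n$. A distribution over tables defines a causal model through round $n$. A program and a random tape yield a table if they answer all these action strings. Let
\[
M(d)=\sum_p2^{-|p|}\Pr(p\text{ yields table }d),\qquad \Omega=\sum_dM(d)\le1.
\]
The vector $M$ is lower semicomputable, uniformly in $k$. Drawing $\nu$ from the prior and running a shortest program for it gives a table distribution $u\le M/Z_U$, which induces $\xi_U$ through round $n$.

\emph{Step 3. A short description of most of the mixture.} Choose a rational $\alpha\in(0,1/2)$, and then a nonempty finite set $F\subset\cM_U$ with $\theta=1-\sum_{\nu\in F}w_\nu$, such that
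\begin{equation}
\log_2\frac1{1-2\alpha}\le\frac\eta3,\qquad\theta\log_2\frac1{\alpha Z_U}\le\frac\eta3.\label{eq:constants}
\end{equation}
These choices do not depend on $k$. Write $u=(1-\theta)u_F+u'$, where $u_F$ is the table distribution conditional on $\nu\in F$. The conditional weights are rational. By running the finitely many programs of $F$, we can compute a nonnegative rational vector $\tilde u_F\le u_F$ that misses mass at most $2^{-l}$.

Take the integer $\lfloor2^l\Omega\rfloor$ as advice. Enumerate $M$ until its mass exceeds $2^{-l}(\lfloor2^l\Omega\rfloor-1)$. This gives a nonnegative rational vector $\tilde M\le M$ that misses mass at most $2^{1-l}$. Increase one coordinate of each of $\tilde u_F$ and $\tilde M$ to obtain probability vectors $b_1$ and $b_2$. Now split $u=u_1+u_2+u_3$, where
\[
u_1=(1-\theta)\tilde u_F,\qquad u_2=\min\{u',\tilde M/Z_U\}.
\]
All three parts are nonnegative. Since $u'\le M/Z_U$,
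\begin{equation}
u_1\le b_1,\qquad u_2\le b_2/Z_U,\qquad |u_2|\le\theta,\qquad|u_3|\le3\cdot2^{-l}/Z_U.\label{eq:split}
\end{equation}

\emph{Step 4. Candidate predictors.} Let $n_0$ be the number of tables. Let $\mathcal V$ be the finite set of table distributions whose entries are positive multiples of $1/(2n_0)$. The numbers $(\lfloor n_0u(d)\rfloor+1)/(2n_0)$ sum to at most one, so some $v^*\in\mathcal V$ satisfies $u\le2v^*$.

For a tuple $\mathbf v=(v_x)_{x\in\{0,1\}^m}$ of elements of $\mathcal V$, set
\[
b_{\mathbf v}=(1-2\alpha)b_1+\alpha b_2+\alpha2^{-m}\sum_xv_x.
\]
Let $\rho_{\mathbf v}$ use the conditionals induced by $b_{\mathbf v}$ through round $n$, and those of $\xi_U$ afterwards. The former are rational and are defined at all histories, because $b_{\mathbf v}$ is rational and positive.

Suppose that some entry of $\mathbf v$ equals $v^*$. Apply the log-sum inequality at each table, pairing $u_1,u_2,u_3$ with the three terms of $b_{\mathbf v}$. By \eqref{eq:split} and $u_3\le2v^*$,
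\[
\KL(u\Vert b_{\mathbf v})\le\log_2\frac1{1-2\alpha}+\theta\log_2\frac1{\alpha Z_U}+\frac{3\cdot2^{-l}}{Z_U}\log_2\frac{2^{m+1}}\alpha.
\]
This is at most $\eta$ for large $k$, by \eqref{eq:constants} and $m2^{-l}\to0$. Data processing transfers the bound to the first $n$ rounds under any policy, and later rounds contribute nothing. Hence $\rho_{\mathbf v}$ is uniformly $\eta$-accurate, whatever the other entries of $\mathbf v$ may be.

\emph{Step 5. A combination that survives every leak.} Run the agent with oracle $\rho_{\mathbf v}$ on percepts that are all zero. Let $f(\mathbf v,x)$ be the probability that it spells $x$ in one of the first $2^{m-2}$ blocks. Then
\begin{equation}
\sum_xf(\mathbf v,x)\le2^{m-2}\qquad\text{for every }\mathbf v.\label{eq:fewtries}
\end{equation}
Call $x$ \emph{hidden} if, for every $v\in\mathcal V$, some tuple $\mathbf v$ with $v_x=v$ has $f(\mathbf v,x)\le1/4$.

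A hidden string exists. Otherwise, for each $x$ we could choose $v_x$ so that every tuple with that entry in position $x$ has $f(\mathbf v,x)>1/4$. The tuple formed from all these choices would violate \eqref{eq:fewtries}.

Let $x$ be the first hidden string. Choose $\mathbf v$ with $v_x=v^*$ and $f(\mathbf v,x)\le1/4$, and put $\rho=\rho_{\mathbf v}$ and $\mu=\mu_x$. Step~4 gives uniform accuracy. The run in $\mu_x$ coincides with the all-zero run until $x$ is spelled, which proves (ii).

\emph{Step 6. Complexity.} The definition of a hidden string does not involve $v^*$. Given $k$ and the advice, one can compute $b_1$, $b_2$, and the finitely many rational numbers $f(\mathbf v,x')$, and so find $x$. The agent, the number $\alpha$, and the programs of $F$ take $O(1)$ bits. With a self-delimiting code for $k$,
\[
K(\mu_x)\le(l+1)+\log_2k+2\log_2\log_2k+O(1)\le k
\]
for large $k$. Together with Step~1, this proves (i).
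\end{proof}

\section{Implications for learned agents}\label{sec:implications}
The following readings concern worst cases within the model of Section~\ref{sec:setup}.

\paragraph{How accurate a world model must be.}
An error $\eta\le w_\mu\delta$ changes the optimal regret by at most a constant factor. Beyond that level, each additional $2w_\mu\delta$ bits double the bound. The bound becomes linear in $T$ when $\eta$ reaches about $w_\mu\delta\log_2(w_\mu\delta T/D)$. An excess loss that grows only logarithmically with the horizon can therefore be too large for control, although it makes the prediction error per round vanish.

\paragraph{Prediction benchmarks.}
For the predictors in Theorem~\ref{thm:universal}, Theorem~1 of \citet{suwandi2026} bounds the cumulative squared prediction error in $\mu$ by $O(k+\eta2^k)$ under every policy. The agent thus predicts almost perfectly during nearly all of the doubly exponential period in which it earns nothing. Exploration depends on the relative sizes of very small probabilities of success, which squared error barely measures.

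\paragraph{What to evaluate.}
The test policies identify the relevant data. They follow the agent until it gives up on a target and then let a competent policy take over. Excess loss on these trajectories is the only property of the predictor that the upper bounds use.

\section{Scope, limitations, and open problems}\label{sec:scope}
\paragraph{Computation and data.}
The staking agent searches over policies for the rest of an epoch, and we make no efficiency claim. Its test policies depend on $\rho$. Corollary~\ref{cor:behavior} is therefore a criterion for evaluating a predictor, and it does not show that training on a fixed data set meets the criterion. The predictor in Theorem~\ref{thm:universal} depends on the agent and on $k$, and the short program for the lock may be extremely slow.

\paragraph{Traps and benchmarks.}
The agent accepts plans that will probably fail. In Example~\ref{ex:dogma} it eventually enters the trap of $\nu$, as any agent with sublinear regret in $\mu$ must. The results are not safety guarantees. Our benchmark is a constant reward rate, so the recoverable environments of \citet{leike2016} in which the optimal rate keeps changing are not covered.

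\paragraph{Open problems.}
Is the square-root rate attainable from predictions alone when the optimal rate changes over time? Can the factor $J$ be removed from the exponent for families with unequal rates? Finally, the logarithm of the worst-case learning time in the universal mixture lies between $2^k/k^2$ and $O(2^k)$ for fixed $\eta>0$, and its exact order is unknown.

\section{Conclusion}
Approximate predictions suffice for no-regret control in history-dependent environments of finite span. An agent that stakes a regret budget on reward targets needs neither a hypothesis class nor a posterior, and it attains the minimax rate. Bounded approximation error leaves the square-root dependence on time intact. It multiplies the effective number of alternatives by $2^{\eta/(w_\mu\delta)}$. For a universal prior this turns an exponential learning time into a doubly exponential one, and no total computable use of the predictor avoids the change.

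\end{document}
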